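# A short proof of the approximation bounds for the k-center problem for uncertain data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the assigned $k$-center problem for uncertain data, each of $n$ random points is tied to one of $k$ centers before its location is revealed. The cost is the expected largest distance from a point to its center. Alipour and Jafari proved that it is enough to cluster one fixed representative of each point. A $(1+\epsilon)$-approximation for the representatives gives a $(3+\epsilon)$-approximation in a Euclidean space and a $(5+2\epsilon)$-approximation in any metric space.

Their seven theorems rest on six lemmas and a separate computation for each bound. We derive all seven from one two-line lemma, convexity of the norm, and the triangle inequality among five points of an auxiliary metric space. The same argument lowers their factor $7+2\epsilon$ for the expected distance assignment to $5+2\epsilon$. We also show that $3+\epsilon$ and $5+2\epsilon$ are tight for this algorithm.

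**Keywords.** $k$-center problem, uncertain points, approximation algorithm, short proof.

## 1. Introduction

A client often has to be attached to a server when only the distribution of its position is known. The easiest response is to pretend that each client sits at one typical position, and to run an ordinary clustering algorithm. Alipour and Jafari [2] showed that for the $k$-center objective this loses only a small constant factor.

This paper gives a simpler proof of their result. We begin with the model and with earlier work. Section 2 states the theorems and Section 3 proves them.

### Problem Statement

Let $(X,d)$ be a metric space. For certain points $s_1,\dots,s_n$, the *radius* of a set $C\subseteq X$ of at most $k$ centers is $\max_i d(s_i,C)$. We call $C$ an *$\alpha$-approximation* for these points if its radius is at most $\alpha$ times that of every such set.

An *uncertain point* is a random point of $X$ with finitely many possible locations. The input is a tuple $P=(P_1,\dots,P_n)$ of uncertain points. They are independent in [2], but the upper bounds do not need this.

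A *solution* consists of at most $k$ centers and an assignment of each $P_i$ to one of them. We record it as the tuple $a=(a_1,\dots,a_n)\in X^n$, where $a_i$ is the center of $P_i$. Its cost is
$$Ecost(a)=\mathbb E\max_i d(P_i,a_i).$$

There are two assigned versions of the problem.

- **Unrestricted assigned version.** Minimize $Ecost$ over all solutions.
- **Restricted assigned version.** Choose only the set $C$ of centers. A prescribed rule then determines the assignment.

The rules involve two kinds of representative. In a Euclidean space, the *expected point* of $P_i$ is $\bar P_i=\mathbb E P_i$. In any metric space, a *1-center* $\tilde P_i$ of $P_i$ is a minimizer of $q\mapsto\mathbb E\,d(P_i,q)$ over $X$. As in [2], we assume that it exists whenever it is used. The three rules are as follows, with ties broken arbitrarily.

- **Expected point (EP).** Send $P_i$ to the center nearest to $\bar P_i$.
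- **1-center (OC).** Send $P_i$ to the center nearest to $\tilde P_i$.
- **Expected distance (ED).** Send $P_i$ to the center $c$ that minimizes $\mathbb E\,d(P_i,c)$.

### Related works

For certain points, the farthest-first algorithm of Gonzalez [5] gives a 2-approximation. Cormode and McGregor [3] introduced the assigned and unassigned models for uncertain points and gave bicriteria algorithms for $k$-center. Guha and Munagala [8] obtained constant factors without extra centers. Wang and Zhang [10] studied the expected distance assignment on the line. For the unassigned Euclidean problem with fixed $k$, which we do not treat, approximation schemes are known [9, 4].

The algorithm analyzed here is that of Alipour and Jafari [2]. We use the theorem numbers of their arXiv version. Alipour [1] later analyzed a different, greedy algorithm by a two-case argument. It has factor 4 in Euclidean space. In a general metric it has factor 5 with exact 1-centers and factor 6 with 2-approximate ones. That analysis does not cover an arbitrary approximate clustering of the representatives, which is the subject of [2] and of this paper.

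The elementary inequalities we use are not new, and we prove each of them again.

- The first half of our Lemma 3.1 is Lemma 3.2 of [2], and our inequality (1) is their Lemma 3.1.
- The second half of our lemma is a step inside several proofs in [2] and [1].
- Transferring an approximation from a nearby instance by the triangle inequality is standard; see, for example, [7].
- Expected distance is a classical metric on random points. In a related spirit, Guha, Li and Zhang [6] represent an uncertain point by an extra vertex attached to its 1-center (their 1-median).

What changes here is the route. Five of the bounds in [2] pass through estimates of $\mathbb E\max_i d(P_i,\bar P_i)$ or $\mathbb E\max_i d(P_i,\tilde P_i)$, given in their Lemmas 3.3 and 3.5. We never estimate these quantities. We remove the expected maximum in the first step and then work in a single metric, where one computation covers both representatives and all three rules. Avoiding the detour is also what turns $7+2\epsilon$ into $5+2\epsilon$.

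## 2. Main results

Theorems 2.1–2.3 below contain all seven theorems of [2]. The main one is Theorem 2.2.

### 1-center in Euclidean space

**Theorem 2.1.** *In a Euclidean space with $k=1$, the center $\bar P_1$ costs at most twice as much as any other center.*

### Restricted and unrestricted assigned k-center problem

**Theorem 2.2.** *Let $\epsilon\ge0$, and let $C$ be a $(1+\epsilon)$-approximation for certain points $s_1,\dots,s_n$. Let $b$ assign each $P_i$ to a center of $C$ nearest to $s_i$, and let $e$ be the expected distance assignment to $C$. Then the following hold for every solution $a$.*

*(i) If $X$ is Euclidean and $s_i=\bar P_i$ for all $i$, then*
$$Ecost(b)\le(3+\epsilon)\,Ecost(a),\qquad Ecost(e)\le(5+\epsilon)\,Ecost(a).$$

*(ii) If $X$ is any metric space and $s_i=\tilde P_i$ for all $i$, then*
$$Ecost(b)\le(5+2\epsilon)\,Ecost(a),\qquad Ecost(e)\le(5+2\epsilon)\,Ecost(a).$$

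Here $b$ is the EP assignment in (i) and the OC assignment in (ii). Since $a$ is arbitrary, it may be the optimum of the unrestricted version or of any restricted version.

The next theorem compares the two versions.

**Theorem 2.3.** *In any metric space, the optimal cost under the expected distance assignment is at most 3 times the optimal cost of the unrestricted version.*

Table 1 matches these statements with those of [2].

**Table 1.** The bounds of [2] and where they are proved here.

| Space | Setting | Theorem in [2] | Factor in [2] | Factor here | Theorem here |
|---|---|---|---|---|---|
| Euclidean | $k=1$ | 2.1 | $2$ | $2$ | 2.1 |
| Euclidean | EP | 2.2, 2.5 | $3+\epsilon$ | $3+\epsilon$ | 2.2(i) |
| Euclidean | ED | 2.2, 2.4 | $5+\epsilon$ | $5+\epsilon$ | 2.2(i) |
| any | OC | 2.7 | $5+2\epsilon$ | $5+2\epsilon$ | 2.2(ii) |
| any | ED | 2.6 | $7+2\epsilon$ | $5+2\epsilon$ | 2.2(ii) |
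| any | ED optimum against unrestricted optimum | 2.3 | $3$ | $3$ | 2.3 |

### Tightness

The last theorem is a complement and is not used in the other proofs.

**Theorem 2.4.** *For every $\epsilon\ge 0$, neither the factor $3+\epsilon$ nor either factor $5+2\epsilon$ in Theorem 2.2 can be lowered, even for independent points.*

## 3. Proofs

For two $n$-tuples $U,V$ of random points, put
$$\rho(U,V)=\max_i\ \mathbb E\,d(U_i,V_i).$$
Certain points count as constant random points. The function $\rho$ is symmetric, and it satisfies the triangle inequality: in $d(U_i,W_i)\le d(U_i,V_i)+d(V_i,W_i)$, take expectations and then the maximum over $i$.

One lemma connects $\rho$ with the cost.

**Lemma 3.1.** *For all $a,b\in X^n$,*
$$\rho(P,a)\le Ecost(a)\qquad\text{and}\qquad Ecost(b)\le Ecost(a)+\rho(a,b).$$

*Proof.* Let $M=\max_j d(P_j,a_j)$. Then $d(P_i,a_i)\le M$ for each $i$, and hence $\max_i d(P_i,b_i)\le M+\rho(a,b)$. Take expectations in both inequalities. ∎

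In the next three proofs, $a$ is an arbitrary solution and $T=Ecost(a)$, so that $\rho(P,a)\le T$. In a Euclidean space we have $\|\mathbb E(P_i-a_i)\|\le\mathbb E\|P_i-a_i\|$, so the tuple $\bar P$ of expected points satisfies
$$\rho(\bar P,a)\le\rho(P,a)\le T.\tag{1}$$

### Proof of Theorem 2.1

Here $a=(c,\dots,c)$, and $d(\bar P_1,c)\le T$ by (1). By Lemma 3.1, the solution $(\bar P_1,\dots,\bar P_1)$ costs at most $2T$. ∎

### Proof of Theorem 2.2

Write $\alpha=1+\epsilon$ and consider the five tuples $P,a,s,b,e$. The definitions of $b$ and $e$ give
$$\rho(s,b)\le\alpha\,\rho(s,a)\qquad\text{and}\qquad\rho(P,e)\le\rho(P,b).$$
The first holds because $\rho(s,b)$ is the radius of $C$, while the centers of $a$ have radius at most $\rho(s,a)$. The second holds because $e_i$ minimizes the expected distance from $P_i$ over $C$, and $b_i\in C$. Lemma 3.1 and the triangle inequality now give
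$$Ecost(b)\le T+\rho(a,s)+\rho(s,b)\le T+(1+\alpha)\,\rho(s,a),\tag{2}$$
$$Ecost(e)\le T+\rho(a,P)+\rho(P,b)\le 2T+\rho(P,s)+\alpha\,\rho(s,a).\tag{3}$$

In the triangle $P,a,s$, the side $\rho(P,a)$ is at most $T$. The choice of $s$ makes a second side at most $T$, so the third is at most $2T$.

(i) For expected points, $\rho(s,a)\le T$ by (1), so $\rho(P,s)\le2T$. Then (2) and (3) give the factors $2+\alpha=3+\epsilon$ and $4+\alpha=5+\epsilon$.

(ii) For 1-centers, $\rho(P,s)\le\rho(P,a)\le T$ by definition, so $\rho(s,a)\le2T$. Then (2) and (3) both give the factor $3+2\alpha=5+2\epsilon$. ∎

**Remark 3.1.** The algorithm is unchanged, so its running times are those given in [2]. Gonzalez's algorithm has $\alpha=2$, which gives the factors 4 and 6 in (i). If the 1-centers are only $\beta$-approximate, then $\rho(P,s)\le\beta T$ and $\rho(s,a)\le(1+\beta)T$. In that case (2) and (3) both give the factor $1+(1+\alpha)(1+\beta)$. For $\alpha=\beta=2$ this is 10, the factor that [1] quotes from the conference version of [2].

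**Remark 3.2.** Inequality (2) holds for every $s\in X^n$. If $s$ is one random realization of $P$, then the average of $\max_i d(s_i,a_i)$ over the draw is exactly $T$. Clustering a single sample therefore gives the factor $3+\epsilon$, in expectation over the sample, in every metric space. Gelten et al. [4] use a similar estimate on samples to initialize their algorithm for the unassigned problem.

### Proof of Theorem 2.3

Let $e$ be the expected distance assignment to the centers of $a$. Then $\rho(P,e)\le\rho(P,a)\le T$, so $\rho(a,e)\le2T$. Lemma 3.1 gives $Ecost(e)\le3T$. ∎

The same proof applies to any solution $e$ that minimizes $\rho(P,e)$. This is the objective solved on the line in [10], so the 3-approximation for $\mathbf R^1$ listed in [2] follows as well.

### Proof of Theorem 2.4

Let $\alpha=1+\epsilon$, and let $\delta>0$ be small. All points below are independent.

*The factor $3+\epsilon$.* Work on the line with $k=2$. Take $m$ points that equal $-1$ with probability $\delta$ and $1$ otherwise. Add two certain points $L-1$ and $L+1$, where $L=2\alpha+4$. The centers $0$ and $L$ give a solution of cost 1.

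The distinct expected points are $1-2\delta$, $L-1$ and $L+1$. They are pairwise at least 2 apart, so any two centers have radius at least 1. Hence $C=\{1-2\delta+\alpha,\ L\}$, which has radius $\alpha$, is an $\alpha$-approximation. The EP rule sends the first $m$ points to $1-2\delta+\alpha$. With probability $1-(1-\delta)^m$, at least one of them lies at $-1$, at distance $2+\alpha-2\delta$ from that center. Let $m\to\infty$ and then $\delta\to0$.

*The factors $5+2\epsilon$.* Take $k=1$, so that all assignment rules agree, and put $r=2-3\delta$. Let $X$ be the vertex set of the following graph, with the shortest-path metric. The vertices are $o,w,c$ and, for each sign $\sigma\in\{+,-\}$, the four vertices $t^\sigma,u^\sigma_1,u^\sigma_2,u^\sigma_3$. The edges are:

- $ow$ and all $ou_j^\sigma$, of length $1$;
- all $u_j^\sigma t^\sigma$, of length $1-3\delta$;
- both $t^\sigma c$, of length $\alpha r$.

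For each sign $\sigma$, take $m$ points that equal $w$ with probability $\delta$ and are otherwise uniform on $u_1^\sigma,u_2^\sigma,u_3^\sigma$. The center $o$ costs 1.

A point of sign $\sigma$ has expected distance $(1-\delta)(1-3\delta)+\delta(1+r)=1-\delta$ from $t^\sigma$, and expected distance 1 from $o$. Its expected distance from every other vertex is at least $4/3-O(\delta)$. So its 1-center is $t^\sigma$.

Since $d(t^+,t^-)=2r$, every single center has radius at least $r$ for these 1-centers. Thus $\{c\}$, which has radius $\alpha r$, is an $\alpha$-approximation. With probability $1-(1-\delta)^{2m}$, some point lies at $w$, and $d(w,c)=1+(1+\alpha)r$. Letting $m\to\infty$ and then $\delta\to0$ gives the factor $3+2\alpha$. ∎

## 4. Conclusion

Lemma 3.1 reduces the analysis of the Alipour–Jafari algorithm to distances among five tuples: the input, a comparison solution, the representatives, and the two assignments. Their Euclidean and metric bounds are the same two inequalities, (2) and (3), and differ only in which side of one triangle is short. This proves all of their theorems and improves one of them.

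Three of the four factors in Theorem 2.2 are tight. We do not know the best constant in place of the fourth, the factor $5+\epsilon$ for the expected distance assignment in Euclidean space.
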